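\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\fml}[1]{\mathcal{#1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cls}[1]{\textnormal{#1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\full}{\mathsf{full}}
\newcommand{\hit}{\mathsf{hit}}
\newcommand{\shrink}{\mathsf{shrink}}
\newcommand{\sample}{\mathsf{sample}}

\title{On the Parallel Complexity of Explaining Graph-Based Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Earlier work computes one abductive explanation (AXp) or one contrastive
explanation (CXp) of a decision graph in polynomial time, by discarding
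features one after the other. Each step is a reachability test, which is easy
to parallelize. This paper shows that the search as a whole is hard to
parallelize, even when \emph{any} subset-minimal explanation is accepted. For
decision graphs in which a feature may be tested repeatedly along consistent
paths, computing one CXp is P-complete, already with two classes and threshold
tests on integer features. It is P-hard even to find at most half of the $m$
features whose change can alter the prediction, on graphs where every CXp has
at most $m^{1-\delta}$ features, for a constant $\delta>0$. Computing one AXp
of such graphs is P-hard under reductions of quasi-polynomial size, and so it
is not in NC unless $\cls{PSPACE}=\cls{EXP}$. The same construction shows that
finding any prime implicant of a monotone circuit of polylogarithmic depth is
P-complete. Finally, the paper gives a randomized algorithm that finds a CXp
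in expected parallel time $2^{O(\sqrt{\log m\log k})}$, up to polylogarithmic
factors, when no path tests a feature more than $k\ge2$ times. It finds an AXp
of an ordered binary decision diagram (OBDD) of width $k$ within the same
bound. The hardness results do not cover decision trees or OBDDs.
\end{abstract}

\section{Introduction}\label{sec:intro}

Formal explainability asks for subset-minimal sets of features that account
for a prediction. An abductive explanation (AXp) suffices to keep the
prediction~\cite{scd18,inm19}, and a contrastive explanation (CXp) suffices to
change it~\cite{inam20}. Both are usually computed by a deletion loop, which
visits the features in turn and drops each one that is not needed. Every
decision in this loop depends on the earlier ones. This dependency is regarded
as a main obstacle to explaining models with many features, and recent work
tries to avoid it with parallel oracle calls~\cite{izza24} or by releasing
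many features at once~\cite{fame26}.

Decision graphs (DGs) are a natural setting in which to ask whether the loop
can be avoided. Huang, Izza, Ignatiev and Marques-Silva~\cite{himm21} reduced
the explanation of DGs to reachability in an \emph{explanation graph}, and
thereby obtained one AXp and one CXp in polynomial time. Reachability is in
NC, the class of problems solvable in polylogarithmic time with polynomially
many processors. Hence so is each step of the loop, and so is recognizing an
explanation. Any remaining difficulty must lie in the search itself.

Two kinds of lower bounds are known for searches of this type, and neither
answers the question. First, it is often P-complete to reproduce the
particular output of a greedy loop. This holds for maximal independent sets of
graphs~\cite{cook85}, and yet \emph{some} maximal independent set can be found
in NC~\cite{kw85}. Second, polynomially many rounds are needed if the
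predicate is available only as an oracle~\cite{kuw88}. An explainer for DGs,
however, can inspect the entire graph.

This paper proves lower bounds that allow full access to the classifier and
any choice of explanation. They concern DGs as defined in~\cite{himm21}, with
two classes and with threshold tests on integer features.

First, computing one CXp is P-complete (Theorem~\ref{thm:cxp}). On the hard
graphs, the deletion loop keeps at most $m^{1-\delta}$ of the $m$ features,
whatever order it follows. Nevertheless, it is P-hard to discard even half of
them.

Second, computing one AXp is P-hard under polylogarithmic-space reductions of
quasi-polynomial size (Theorem~\ref{thm:axp}). This is weaker than
P-completeness, but it excludes NC algorithms unless
$\cls{PSPACE}=\cls{EXP}$.

Third, the construction applies to prime implicants in general. Finding one is
P-complete for monotone circuits of polylogarithmic depth, and it is hard in
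the weaker sense for monotone formulas (Theorem~\ref{thm:mono}).

Finally, the hard graphs test a feature polynomially many times along a path,
and the paper shows that this matters. With $m^{o(1)}$ tests per feature on
each path, a CXp can be found in randomized parallel time $m^{o(1)}$, up to
factors polylogarithmic in the size of the graph. The same holds for an AXp of
an OBDD of width $m^{o(1)}$ (Theorem~\ref{thm:alg}).

The main difficulty is as follows. Every minimal explanation must reveal the
result of a long computation, while the graph must be built without performing
that computation. The paper defines a monotone function directly in terms of
the result. It then shows that, whenever the value of the function depends on
step $t$ of the computation, the argument of the function narrows the earlier
steps down to a short list. A graph can search this list without knowing which
entry is correct.

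The rest of the paper proceeds as follows. Section~\ref{sec:prelim} fixes
notation. Section~\ref{sec:func} constructs the hard monotone function, and
Section~\ref{sec:hard} turns it into decision graphs.
Section~\ref{sec:alg} presents the parallel algorithm. Section~\ref{sec:relw}
discusses earlier work, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Classifiers and explanations.}
We write $[n]=\{1,\ldots,n\}$, and $\Z_p$ for the field of integers modulo a
prime $p$. A classifier $\kappa$ has features $\fml{F}=[m]$ with domains
$\mathbb{D}_1,\ldots,\mathbb{D}_m$. Fix an instance $\mathbf{v}$. A set
$\fml{Y}\subseteq\fml{F}$ is a \emph{weak CXp} if
$\kappa(\mathbf{x})\neq\kappa(\mathbf{v})$ for some $\mathbf{x}$ that agrees
with $\mathbf{v}$ outside $\fml{Y}$. A set $\fml{X}$ is a \emph{weak AXp} if
$\fml{F}\setminus\fml{X}$ is not a weak CXp. CXps and AXps are the
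subset-minimal weak CXps and weak AXps.

\paragraph{Decision graphs.}
We use the model of~\cite{himm21}.

\begin{definition}[Decision graph]
A DG is a directed acyclic graph with one root. Each terminal node carries a
class. Each other node tests a feature $i$, and its outgoing edges carry
literals $x_i\in\mathbb{E}$ with $\mathbb{E}\subseteq\mathbb{D}_i$. Two
conditions are required.
\begin{enumerate}[nosep,label=\roman*.]
\item The literals leaving a node partition the set of those values of its
feature that are consistent with some path from the root to the node.
\item The literals on each path from the root to a terminal are jointly
satisfiable.
\end{enumerate}
A \emph{threshold DG} has classes $0$ and $1$ and domains $\{0,\ldots,D\}$,
with $D$ given in unary. Each of its non-terminal nodes has two outgoing
edges, which separate the values according to a test $x_i>\theta$.
\end{definition}

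\begin{example}\label{ex:dg}
Take three features with domain $\{0,1,2\}$, and the following graph with
root $A$.
\[
\begin{array}{c|ccccc}
\text{node} & A & B & C & C' & H\\ \hline
\text{test} & x_1>0 & x_1>1 & x_2>0 & x_3>0 & x_2>1\\
\text{yes} & B & C' & H & H & \text{class }0\\
\text{no} & \text{class }1 & C & \text{class }1 & \text{class }1 &
\text{class }1
\end{array}
\]
Every path is consistent, although the two paths into $H$ leave different
ranges for $x_2$. For $\mathbf{v}=(0,0,0)$, the only CXp is $\{1,2\}$, and the
AXps are $\{1\}$ and $\{2\}$.
\end{example}

\paragraph{Explanation graphs.}
An edge is a \emph{$0$-edge of feature $i$} if its literal is on $x_i$ and is
falsified by $\mathbf{v}$. A \emph{target} is a terminal whose class is not
$\kappa(\mathbf{v})$. The graph with these marks is the explanation graph
of~\cite{himm21}, and we assume that the marks are given or computable in NC.
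By condition~ii, $\fml{Y}$ is a weak CXp iff some path from the root to a
target uses $0$-edges only of features in $\fml{Y}$. Thus at most $m+1$
independent reachability tests decide whether a set is an AXp or a CXp.

\paragraph{Monotone functions and networks.}
We view a monotone Boolean function $f$ as a function of a set
$X\subseteq[n]$. Its \emph{minterms}, or prime implicants, are the minimal
sets with $f(X)=1$. Its \emph{dual} is $f^*(X)=1-f([n]\setminus X)$. A
\emph{network} is a directed acyclic graph with a source and a sink, in which
some edges are labeled with elements of $[n]$. It computes the function that
is $1$ on $X$ iff some path from the source to the sink has all its labels in
$X$. Networks compute conjunctions when joined in series, and disjunctions
when joined in parallel. The condition $|X\cap S|\ge\tau$ has a network of
size $O(|S|^2)$, which scans $S$ and counts the labeled edges taken.

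\paragraph{Circuits and P-completeness.}
A \emph{circuit} $C$ has gates $1,\ldots,T$, with $T\ge4$. Each gate is a
constant or the NAND of two earlier gates. Let $w\in\{0,1\}^T$ list the values
of the gates. Deciding whether $w_T=1$ is P-complete under logarithmic-space
reductions~\cite{ladner75,ghr95}. A string $y\in\{0,1\}^t$ \emph{respects}
gate $i\le t$ if $y_i$ is the value that gate $i$ computes from the earlier
bits of $y$. The prefix $w_{\le t}$ is the only string of length $t$ that
respects gates $1,\ldots,t$.

A search problem is \emph{P-hard} if one NC function maps $C$ to an input of
the problem, and another recovers $w_T$ from $C$ and \emph{any} solution. It
is \emph{P-complete} if it is also solvable in polynomial time. All algorithms
are uniform. We use the standard facts that reachability and shortest paths
with polynomially bounded lengths are in NC, and that NC functions are
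computable in polylogarithmic space~\cite{cook85,ghr95}.

\section{A Function Whose Minterms Evaluate a Circuit}\label{sec:func}

Fix a circuit $C$. This section defines a monotone function $g$ in terms of
$w$, and then builds a network for $g$ without computing $w$. Let
\[
\ell=128\,T^4,\qquad \Lambda=8\ell^2T.
\]
Let $p$ be the least prime with $p\ge2\Lambda^2T$, and $q$ the least prime
with $q\ge T^2p$. By Bertrand's postulate, $q\le2T^2p$, and all these numbers
are polynomial in $T$. The variables of $g$ are the $n=q^3$ points of
$\Z_q^3$.

\paragraph{Claims.}
For $a\in\Z_p$, define the fingerprint $h_a(y)\in\Z_p$ of a bit string $y$ as
follows. It is $0$ for the empty string, and $h_a(y\beta)=a\,h_a(y)+\beta$ for
a bit $\beta$. Thus $h_a(y)$ is a polynomial in $a$ whose coefficients are the
bits of $y$, and $h_0(y)$ is the last bit. Two distinct strings of the same
length $j\le T$ have equal fingerprints for fewer than $T$ values of $a$.

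A \emph{claim of level $j$} is a triple $(j,a,z)$ with $j\in[T]$ and
$a,z\in\Z_p$. It is \emph{true} if $z=h_a(w_{\le j})$, and \emph{false}
otherwise. There are $Tp$ true claims. Reading $a$ and $z$ as integers in
$\{0,\ldots,p-1\}$, we associate with the claim the linear form
\[
(\pi_0,\pi_1,\pi_2)\mapsto\pi_0+\big((j-1)p+a\big)\pi_1+z\pi_2
\]
on $\Z_q^3$. The level sets of this form are the \emph{planes of the claim}.
They partition $\Z_q^3$ into $q$ sets of $q^2$ points. Distinct claims have
non-proportional forms, so planes of distinct claims meet in exactly $q$
points.

\paragraph{Support.}
The levels have decreasing thresholds
\[
\tau_j=\lceil q^2/2\rceil+(T-j)\Delta,\qquad\text{where }
\Delta=\lfloor q^2/(4T)\rfloor.
\]
Note that $q^2/2\le\tau_j\le q^2$ and $\Delta\ge q^2/(8T)$.

\begin{definition}
A set $X\subseteq\Z_q^3$ \emph{supports} a claim of level $j$ if some plane of
the claim contains at least $\tau_j$ points of $X$. We set $g(X)=1$ iff $X$
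supports every true claim.
\end{definition}

The function $g$ is monotone, with $g(\emptyset)=0$ and $g(\Z_q^3)=1$. A large
set supports all claims, and so says nothing about $w$. A minterm behaves
differently.

\begin{proposition}\label{prop:minterm}
Every minterm $X$ of $g$ has at most $n/T$ points and supports no false claim.
In particular, $w_T=1$ iff $X$ supports $(T,0,1)$.
\end{proposition}

\begin{proof}
For each true claim, choose a plane that witnesses its support. Let $W$ be the
union of these $Tp$ planes. Then $g(X\cap W)=1$, and minimality gives
$X\subseteq W$. Hence $|X|\le Tpq^2\le q^3/T$. A plane of a false claim meets
$W$ in at most $Tpq\le q^2/T<q^2/2$ points, which is below every threshold.
Finally, $(T,0,1)$ is true iff $w_T=1$.
\end{proof}

\paragraph{Few claims are supported at earlier levels.}
The next proposition is what orders the levels. As soon as a single claim
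loses its support, almost all claims of earlier levels have lost theirs.

\begin{proposition}\label{prop:few}
Let $X\subseteq\Z_q^3$ and $t\in[T]$.
\begin{enumerate}[nosep,label=(\alph*)]
\item If $X$ fails to support some claim of level $t$, then $|X|\le q\tau_t$.
\item If $|X|\le q\tau_t$, then $X$ supports at most $\ell p$ claims of each
level $j<t$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), the $q$ planes of the claim cover $X$, and each contains fewer than
$\tau_t$ of its points.

For (b), let $\mu=|X|/q$, and let $\psi$ range over the $q^2$ forms
$\pi_0+\alpha\pi_1+\beta\pi_2$ with $\alpha,\beta\in\Z_q$. Two distinct points
take the same value under at most $q$ of these forms. Counting ordered pairs
of points of $X$ gives
\[
\sum_\psi\sum_{r\in\Z_q}|X\cap\psi^{-1}(r)|^2\le q^2|X|+q|X|^2.
\]
For each $\psi$, the numbers $|X\cap\psi^{-1}(r)|$ have mean $\mu$.
Subtracting $q^2\cdot q\mu^2=q|X|^2$ therefore yields
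\[
\sum_\psi\sum_{r\in\Z_q}\big(|X\cap\psi^{-1}(r)|-\mu\big)^2\le q^2|X|\le q^5.
\]
For $j<t$ we have $\tau_j-\mu\ge\tau_j-\tau_t\ge\Delta$. Each supported claim
of level $j$ thus contributes its own term of value at least $\Delta^2$. The
number of such claims is at most $q^5/\Delta^2\le64T^2q\le128T^4p=\ell p$.
\end{proof}

\paragraph{Naming the candidate computations.}
Given $X$ and $a,b\in\Z_p$, a string $y\in\{0,1\}^t$ \emph{survives $(a,b)$}
if, for every $1\le j<t$, the set $X$ supports both $(j,a,h_a(y_{\le j}))$ and
$(j,b,h_b(y_{\le j}))$. A network can check this condition while it guesses
$y$ bit by bit. It turns out that two evaluation points leave so few survivors
that a third point tells them apart.

\begin{proposition}\label{prop:name}
If $|X|\le q\tau_t$, then there are $a,b,e\in\Z_p$ such that $h_e$ is
injective on the strings of length $t$ that survive $(a,b)$.
\end{proposition}

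\begin{proof}
Let $\eta=1/(4\ell T)$. A string $y$ of length $j$, with $1\le j<t$, is
\emph{popular} if $X$ supports $(j,a,h_a(y))$ for at least $\eta p$ values of
$a$. The empty string is also popular.

There are fewer than $\Lambda$ popular strings of each length. Indeed, two
strings of length $j$ share fewer than $T$ of their claims. So $\Lambda$
popular strings of length $j$ would account for at least
\[
\Lambda\eta p-\binom{\Lambda}{2}T>2\ell p-p\ge\ell p
\]
supported claims of level $j$, contrary to Proposition~\ref{prop:few}(b).

A \emph{boundary string} is an unpopular string of length less than $t$ that
extends a popular string by one bit. There are fewer than $2\Lambda T$ of
them. Choose $a$ and $b$ independently and uniformly. For a boundary string
$y$ of length $j$, the probability that $X$ supports both $(j,a,h_a(y))$ and
$(j,b,h_b(y))$ is less than $\eta^2$. Since $2\Lambda T\eta^2=1$, we can fix
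$a$ and $b$ for which this happens for no boundary string.

Let $y\in\{0,1\}^t$ survive $(a,b)$. None of its proper prefixes is a boundary
string, so by induction on the length they are all popular. Hence there are
fewer than $2\Lambda$ survivors. Fewer than
$\binom{2\Lambda}{2}T<p$ values of $e$ give two survivors the same
fingerprint, and any other value will do.
\end{proof}

\paragraph{A network for $g$.}
Let $1\le i\le t\le T$ and $a,b,d,e,u\in\Z_p$. Define
$R^{t,i,u}_{a,b,d,e}(X)=1$ iff there is a string $y\in\{0,1\}^t$ such that
\begin{enumerate}[nosep,label=(R\arabic*)]
\item $y$ survives $(a,b)$;
\item $h_e(y)=u$;
\item $y$ respects gate $i$;
\item $X$ supports $(t,d,h_d(y))$.
\end{enumerate}
This definition refers to a single gate of $C$, and it does not refer to $w$.

\begin{proposition}\label{prop:net}
For every $X\subseteq\Z_q^3$,
\begin{equation}\label{eq:g}
g(X)=\bigwedge_{t\in[T]}\ \bigwedge_{a,b,d,e\in\Z_p}\ \bigvee_{u\in\Z_p}\
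\bigwedge_{i\in[t]}R^{t,i,u}_{a,b,d,e}(X).
\end{equation}
Consequently, a network for $g$ of size $T^{O(1)}$ can be computed from $C$ in
logarithmic space.
\end{proposition}

\begin{proof}
Suppose that $g(X)=1$. Given $t,a,b,d,e$, take $y=w_{\le t}$ and $u=h_e(y)$.
The claims in (R1) and (R4) are true, and hence supported, and $y$ respects
every gate $i\le t$. So the right-hand side is $1$.

Suppose that $g(X)=0$, so that some true claim $(t,d,h_d(w_{\le t}))$ is not
supported. By Proposition~\ref{prop:few}(a), $|X|\le q\tau_t$. Take $a,b,e$
from Proposition~\ref{prop:name}. If the right-hand side were $1$, there would
be a value $u$ and, for each $i\in[t]$, a string $y^{(i)}$ satisfying
(R1)--(R4). By (R1), (R2) and injectivity, these strings are all equal. The
common string respects gates $1,\ldots,t$, so it is $w_{\le t}$. But then (R4)
says that the unsupported claim is supported. This proves~\eqref{eq:g}.

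We next build a layered network for $R^{t,i,u}_{a,b,d,e}$. A node of layer
$j\in\{0,\ldots,t\}$ stores four field elements, which stand for the
fingerprints of $y_{\le j}$ at $a,b,d,e$. It also stores the at most two bits
of $y_{\le j}$ that are inputs of gate $i$. The source is the node of layer
$0$ with four zeros. From a node of layer $j-1$ there is a transition for each
value of $y_j$, which updates the stored data. For $j=i$, only the value
prescribed by gate $i$ is allowed. For $j<t$, the transition passes through
private copies of the networks that test the two claims of level $j$ in (R1).
For $j=t$, it passes through a copy of the network that tests (R4). Each of
these tests is a disjunction of $q$ threshold conditions. Finally, the nodes
of layer $t$ whose fingerprint at $e$ is $u$ are joined to the sink.

Joining these networks in series and in parallel, as prescribed
by~\eqref{eq:g}, gives a network for $g$. Each node is named by a constant
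number of polynomially bounded integers. Edges and labels are determined by
arithmetic on these integers and by looking up one gate of $C$, so logarithmic
space suffices.
\end{proof}

Minimality is not needed for recovering $w_T$.

\begin{proposition}\label{prop:half}
Given $C$ and a set $X$ with $g(X)=1$ and $|X|\le n/2$, the bit $w_T$ can be
computed in NC.
\end{proposition}

\begin{proof}
Consider the following condition: for all $a,b,e$ there is a $u$ such that,
for every $i\in[T]$, some $y\in\{0,1\}^T$ with $y_T=1$ satisfies (R1)--(R3).
If $w_T=1$, the condition holds with $y=w$. Conversely, $|X|\le n/2\le
q\tau_T$, so Proposition~\ref{prop:name} applies with $t=T$. For the values
$a,b,e$ that it provides, the $T$ witnesses coincide, and so they equal $w$.
Hence the condition implies $w_T=1$. As in the preceding proof, the condition
is decided by polynomially many independent reachability tests.
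\end{proof}

\section{Hardness of Computing Explanations}\label{sec:hard}

\subsection{From Networks to Decision Graphs}

A network makes nondeterministic choices and reads its variables without
restriction. A DG is deterministic, and all its paths must be consistent.
Making the choices with fresh features would not preserve AXps, because an AXp
could then consist of those features alone. Instead, we replace each variable
by a block of features, and let the first block that has entirely changed make
the choices. Given a partition of the features into $n$ blocks, let
$\full(\fml{Y})\subseteq[n]$ index the blocks contained in $\fml{Y}$, and let
$\hit(\fml{X})\subseteq[n]$ index the blocks that meet $\fml{X}$.

\begin{proposition}\label{prop:dg}
From a network for a non-constant function $f$ on $[n]$, one can compute in NC
a threshold DG whose features form $n$ blocks of equal size, such that for the
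instance $\mathbf{v}=(0,\ldots,0)$:
\begin{enumerate}[nosep,label=(\alph*)]
\item $\fml{Y}$ is a weak CXp iff $f(\full(\fml{Y}))=1$;
\item $\fml{X}$ is a weak AXp iff $f^*(\hit(\fml{X}))=1$.
\end{enumerate}
Hence every CXp is the union of the blocks indexed by a minterm of $f$, and
$\hit(\fml{X})$ is a minterm of $f^*$ for every AXp $\fml{X}$.
\end{proposition}

\begin{proof}
Delete the edges that leave the sink. By splitting nodes and subdividing
edges, we may assume that every other node is of one of three kinds. A
\emph{check node} has one outgoing edge, which is labeled. A \emph{choice
node} has two unlabeled edges to distinct nodes. A \emph{dead end} has no
outgoing edge. Number the nodes $1,\ldots,s$ in topological order. Block $i$
consists of features $x_{i,1},\ldots,x_{i,s}$, with domain $\{0,\ldots,s+1\}$.
To \emph{stop} means to enter a terminal of class $1$.

The DG first scans the blocks in the order $1,\ldots,n$. In block $k$ it tests
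$x_{k,1}>0,\ldots,x_{k,s}>0$. At the first failure it moves on to block $k+1$,
or stops if $k=n$. If all $s$ tests succeed, it enters the source of a copy of
the network reserved for $k$. In this copy, node $r$ is replaced as follows.
\begin{itemize}[nosep]
\item The sink is a terminal of class $0$, and a dead end is a terminal of
class $1$.
\item A choice node tests $x_{k,r}>1$, with one outcome for each successor.
\item A check node with label $i<k$ is a terminal of class $1$.
\item A check node with label $k$ tests $x_{k,r}>1$. It proceeds on success
and stops on failure.
\item A check node with label $i>k$ tests $x_{i,1}>r,\ldots,x_{i,s}>r$ in
turn. It stops at the first failure, and proceeds if there is none.
\end{itemize}

We verify that every path is consistent. A path that enters no copy tests each
feature at most once. Consider a path that enters copy $k$. A feature of a
block $i<k$ is tested at most once. The feature $x_{k,r}$ is found to be
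positive, and is then compared with $1$ at most once, so the value $1$ or $2$
satisfies its literals. A feature of a block $i>k$ is compared with strictly
increasing thresholds, and only the last comparison can fail. If that
comparison fails at threshold $r$, the value $r$ satisfies all literals on the
feature. Otherwise the value $s+1$ does. This gives condition~ii.

Now remove the unreachable nodes, and restrict the two literals at each node
to the values that are consistent with some path to that node. This gives a
single root and condition~i, and it does not change the classifier. Both steps
consist of independent reachability tests, so the construction is in NC.

The instance $\mathbf{v}$ fails in every block of the scan, and so has class
$1$. Suppose that $\mathbf{x}$ is zero outside $\fml{Y}$ and reaches class $0$
in copy $k$. Then $\mathbf{x}$ is positive on all of block $k$, and on all of
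every block that labels a check node on its path. These blocks are contained
in $\fml{Y}$, so $f(\full(\fml{Y}))=1$.

Conversely, let $X=\full(\fml{Y})$ satisfy $f(X)=1$, and fix a path of the
network that witnesses this. Since $f$ is non-constant, $X\neq\emptyset$. Let
$k=\min X$. Give the value $0$ to the blocks outside $X$, and the value $s+1$
to the blocks in $X\setminus\{k\}$. Choose each $x_{k,r}\in\{1,2\}$ so that
the tests on block $k$ follow the fixed path. The resulting point is zero
outside $\fml{Y}$, enters copy $k$, and reaches class $0$. This proves (a).

Part (b) follows from
$\full(\fml{F}\setminus\fml{X})=[n]\setminus\hit(\fml{X})$. The last assertion
follows from (a), (b) and minimality.
\end{proof}

\subsection{Finding One CXp}

\begin{theorem}\label{thm:cxp}
Given a threshold DG and an instance, computing a CXp is P-complete. Moreover,
there is a constant $\delta>0$ such that it is P-hard to compute a weak CXp
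with at most $m/2$ features, even on threshold DGs in which every CXp has at
most $\min(m/2,m^{1-\delta})$ features.
\end{theorem}

\begin{proof}
The deletion loop computes a CXp in polynomial time~\cite{himm21}. For
hardness, apply Proposition~\ref{prop:dg} to the network of
Proposition~\ref{prop:net}. If $\fml{Y}$ is any CXp, then $\full(\fml{Y})$ is
a minterm of $g$. By Proposition~\ref{prop:minterm}, counting its points on
the planes of the claim $(T,0,1)$ reveals $w_T$.

The same proposition gives $|\fml{Y}|\le m/T\le m/2$. Since $m\le T^\gamma$
for a constant $\gamma$, we also have $|\fml{Y}|\le m^{1-1/\gamma}$. Finally,
let $\fml{Y}$ be a weak CXp with at most $m/2$ features. Then
$X=\full(\fml{Y})$ satisfies $g(X)=1$ and $|X|\le n/2$, and
Proposition~\ref{prop:half} recovers $w_T$.
\end{proof}

\subsection{Finding One AXp}

For AXps, Proposition~\ref{prop:dg} calls for a network that computes the dual
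of $g$. We obtain one through Savitch's recursion~\cite{savitch70}. This is
the only step of the paper that is not of polynomial size.

\begin{proposition}\label{prop:savitch}
Monotone circuits for $g$ and $g^*$, of fan-in two, size $T^{O(1)}$ and depth
$O(\log^2T)$, can be computed from $C$ in logarithmic space. Monotone formulas
and networks for $g$ and $g^*$, of size $2^{O(\log^2T)}$, can be computed in
space $O(\log^2T)$.
\end{proposition}

\begin{proof}
Let the network for $g$ have $s$ nodes. Let $Q_j(u,v)$ state that there is a
path from $u$ to $v$ with at most $2^j$ edges and with all labels in $X$. Then
$Q_0(u,v)$ is a constant or a disjunction of variables, and
\[
Q_{j+1}(u,v)=\bigvee\nolimits_{z}\big(Q_j(u,z)\wedge Q_j(z,v)\big).
\]
Taking $\lceil\log_2s\rceil$ steps, with balanced disjunctions, gives the
circuit for $g$. Exchanging $\wedge$ with $\vee$, and $0$ with $1$, gives the
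circuit for $g^*$. Unfolding these circuits gives formulas, whose gates are
named by paths of length $O(\log^2T)$. Series and parallel composition turn
the formulas into networks.
\end{proof}

\begin{theorem}\label{thm:axp}
A circuit with $T$ gates can be mapped, in space $\log^{O(1)}T$, to a
threshold DG of size $2^{O(\log^2T)}$ and an instance, such that $w_T$ is
computable in space $\log^{O(1)}T$ from any AXp. Consequently, if an AXp of a
threshold DG can be computed in deterministic polylogarithmic space, in
particular if it can be computed in NC, then every problem in P is solvable in
polylogarithmic space, and $\cls{PSPACE}=\cls{EXP}$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:dg} to the network for $f=g^*$ from
Proposition~\ref{prop:savitch}. For any AXp $\fml{X}$, the set $\hit(\fml{X})$
is a minterm of $f^*=g$, and Proposition~\ref{prop:minterm} recovers $w_T$.
All objects involved have size $2^{O(\log^2T)}$, so space polylogarithmic in
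their size is polylogarithmic in $T$. Space-bounded computations are composed
by recomputing intermediate bits on demand. An explainer as in the statement
would therefore evaluate circuits in polylogarithmic space, and the same would
follow for all of P. Applying this to exponentially padded inputs gives
$\cls{EXP}\subseteq\cls{PSPACE}$.
\end{proof}

\subsection{Prime Implicants and Monotonic Classifiers}

Monotonic classifiers are another family that is explained by a deletion loop
in polynomial time~\cite{mgcin21}. The loop remains hard to parallelize when
the classifier is a shallow circuit without negations.

\begin{theorem}\label{thm:mono}
For monotone circuits of fan-in two, size $S$ and depth $O(\log^2S)$, each of
the following problems is P-complete: computing a prime implicant, computing
an AXp, and computing a CXp. For monotone formulas, none of the three is
solvable in deterministic polylogarithmic space unless
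$\cls{PSPACE}=\cls{EXP}$.
\end{theorem}

\begin{proof}
Deletion solves all three problems in polynomial time. At the all-ones
instance, the AXps of the classifier $g$ are the minterms of $g$, and so are
the CXps of the classifier $g^*$. Now apply Propositions~\ref{prop:minterm}
and~\ref{prop:savitch}. For formulas, conclude as in Theorem~\ref{thm:axp}.
\end{proof}

\section{Parallel Explanation with Few Repeated Tests}\label{sec:alg}

The graphs of Theorem~\ref{thm:cxp} repeat tests many times, and they hide
even roughly minimal explanations. This section shows that a fast parallel
algorithm exists when repetitions are few. The algorithm turns approximately
lightest sets into a set that is exactly subset-minimal.

Let $f$ be monotone on $[m]$, with $m\ge2$ and $f([m])=1$. For a set $X$ with
$f(X)=1$ and non-negative integer weights $\omega$, let
\[
\opt_X(\omega)=\min\{\omega(Z):Z\subseteq X,\ f(Z)=1\}.
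\]
A \emph{$\rho$-approximate shrinker} is a procedure $\shrink(X,\omega)$ that
returns some $X'\subseteq X$ with $f(X')=1$ and
$\omega(X')\le\rho\cdot\opt_X(\omega)$. An element $i\in X$ is \emph{critical}
if $f(X\setminus\{i\})=0$. It then belongs to, and is critical in, every
subset of $X$ on which $f$ is $1$. Finally, $\sample(U,N)$ draws $N$ elements
of $U$ independently and uniformly, and returns the vector of their
multiplicities. Algorithm~\ref{alg:min} calls the shrinker on samples of
decreasing size.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\Procedure{$\mathsf{findMinterm}$}{$f,L$}
\State $K\gets\lceil m^{1/L}\rceil$;\quad $X\gets[m]$
\Loop
\State $U\gets\{i\in X: f(X\setminus\{i\})=1\}$\Comment{in parallel}
\If{$U=\emptyset$} \textbf{return} $X$\EndIf
\State $X\gets\shrink(X,\sample(U,K^L))$\label{ln:first}
\For{$\lambda=L-1,\ldots,0$}\Comment{stage $\lambda$}
\For{$j=1,\ldots,K$}
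\State $X\gets\shrink(X,\sample(U,K^\lambda))$
\EndFor
\EndFor
\EndLoop
\EndProcedure
\end{algorithmic}
\caption{Computing one minterm with an approximate shrinker}\label{alg:min}
\end{algorithm}

\begin{proposition}\label{prop:alg}
For every integer $L\ge1$ and every $\rho$-approximate shrinker with
$\rho\ge1$, Algorithm~\ref{alg:min} returns a minterm of $f$ after an expected
$O(\rho^{L+1}\log m)$ iterations of its outer loop.
\end{proposition}

\begin{proof}
The algorithm maintains $f(X)=1$, and it stops exactly when $X$ is a minterm.
Fix one iteration and its set $U$. For $0\le\lambda\le L$, define
\[
c_\lambda(X)=K^{-\lambda}\,\E[\opt_X(\omega)],\qquad
\omega=\sample(U,K^\lambda).
\]
This quantity can only increase when $X$ shrinks. Also, $c_0(X)$ is the
fraction of the elements of $U$ that are critical in $X$.

We first show that, if stage $\lambda$ starts at $X^0$ and passes through
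$X^0\supseteq X^1\supseteq\cdots\supseteq X^K$, then
\begin{equation}\label{eq:stage}
\E[c_\lambda(X^K)]\ge c_{\lambda+1}(X^0)/\rho.
\end{equation}
Let $\omega_1,\ldots,\omega_K$ be the samples of the stage. Their sum $\omega$
is distributed as $\sample(U,K^{\lambda+1})$, and
\[
\opt_{X^0}(\omega)\le\omega(X^K)\le\sum_{j=1}^K\omega_j(X^j)
\le\rho\sum_{j=1}^K\opt_{X^{j-1}}(\omega_j).
\]
Since $\omega_j$ is independent of $X^{j-1}$, taking expectations gives
\[
K^{\lambda+1}c_{\lambda+1}(X^0)
\le\rho K^\lambda\sum_{j=1}^K\E[c_\lambda(X^{j-1})]
\le\rho K^{\lambda+1}\,\E[c_\lambda(X^K)],
\]
which is~\eqref{eq:stage}.

Now let $X$ be the set at the start of the iteration. Suppose that
$c_L(X)>1/(2\rho)$. This still holds after line~\ref{ln:first}. Applying
\eqref{eq:stage} to the $L$ stages shows that an expected fraction of at least
$1/(2\rho^{L+1})$ of $U$ is critical at the end of the iteration.

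Suppose instead that $c_L(X)\le1/(2\rho)$. Let $N=K^L\ge|U|$, let $\omega$ be
the sample of line~\ref{ln:first}, and let $D\subseteq U$ be the set of
elements removed in that line. The returned set has expected weight at most
$\rho Nc_L(X)\le N/2$, so $\E[\omega(D)]\ge N/2$. Furthermore,
\[
\E\Big[\sum_{i\in U}\omega(i)^2\Big]=N+\frac{N(N-1)}{|U|}\le\frac{2N^2}{|U|}.
\]
By the Cauchy--Schwarz inequality, $(N/2)^2\le\E[|D|]\cdot2N^2/|U|$, and so
$\E[|D|]\ge|U|/8$.

The next set $U$ is contained in the current one, and it omits all removed and
all critical elements. In both cases its expected size is at most
$(1-\epsilon)|U|$, where $\epsilon=1/(8\rho^{L+1})$. Hence $U$ is non-empty
after $j$ iterations with probability at most $m(1-\epsilon)^j$, and the bound
follows.
\end{proof}

In an explanation graph, shortest paths and minimum cuts provide shrinkers.

\begin{theorem}\label{thm:alg}
Consider a DG of size $S$ with $m$ features, an instance, and an integer
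$k\ge2$. A zero-error randomized algorithm with polynomially many processors
and expected parallel time $2^{O(\sqrt{\log m\log k})}\log^{O(1)}S$ computes
\begin{enumerate}[nosep,label=(\alph*)]
\item a CXp, provided that no path tests a feature more than $k$ times;
\item an AXp, provided that each feature has at most $k$ $0$-edges in the
whole graph. This covers OBDDs of width $k$, that is, with at most $k$ nodes
per feature.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), let $f$ indicate the weak CXps. Given $X$ and $\omega$, delete the
$0$-edges of the features outside $X$. Give length $\omega(i)$ to the
$0$-edges of each $i\in X$, and length $0$ to the other edges. Find a shortest
path from the root to a target, and return the features that have a $0$-edge
on it. Their weight is at most the length of the path. A weak CXp
$Z\subseteq X$ is witnessed by a path of length at most $k\,\omega(Z)$. So
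this is a $k$-approximate shrinker, and it is in NC for polynomially bounded
weights.

For (b), let $f$ indicate the weak AXps. Give capacity $\omega(i)$ to the
$0$-edges of each $i\in X$. Give every other edge a capacity greater than the
sum of these. The $0$-edges of a weak AXp $Z\subseteq X$ separate the root
from the targets, and have total capacity at most $k\,\omega(Z)$. Hence a
minimum cut consists of $0$-edges of features in $X$. These features form a
weak AXp of weight at most $k\cdot\opt_X(\omega)$. With polynomially bounded
capacities, a maximum flow can be computed in randomized NC~\cite{kuw86}.
Reachability in the residual graph then certifies it and gives a minimum cut,
so the shrinker can be made zero-error.

If $k>m$, the deletion loop already meets the stated bound. Otherwise, apply
Proposition~\ref{prop:alg} with $\rho=k$ and
$L=\lceil\sqrt{\log m/\log k}\,\rceil$. The weights are at most
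$K^L\le2^Lm=m^{O(1)}$. The expected number of calls to the shrinker is
$O(KL\,k^{L+1}\log m)=2^{O(\sqrt{\log m\log k})}$.
\end{proof}

In particular, suppose that Theorem~\ref{thm:cxp} held for graphs with
$m^{o(1)}$ tests per feature on each path. Then every problem in P would be
solvable in subpolynomial randomized parallel time with polynomially many
processors.

\section{Related Work}\label{sec:relw}

The model, the reduction to reachability and the polynomial-time upper bounds
are due to Huang et al.~\cite{himm21}. Darwiche and Ji~\cite{dj22} study DGs
with the \emph{weak test-once} property, under which all paths into a node
leave the same range for the feature that it tests. The graph of
Example~\ref{ex:dg} and our hard graphs lack this property, and no hardness is
claimed for graphs that have it. For read-once Boolean graphs, even a smallest
CXp is computable in polynomial time~\cite{bmps20}. Indeed, one call to the
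shrinker of Theorem~\ref{thm:alg}(a) with unit weights finds it in NC. Prime
implicants of monotone formulas are studied by Goldsmith, Hagen and
Mundhenk~\cite{ghm08}.

The closest work on parallel search is that of Karp, Upfal and
Wigderson~\cite{kuw88}. Given only an independence oracle on $m$ elements,
they find a maximal independent set in $O(\sqrt m)$ randomized rounds, and
they show that $\widetilde\Omega(m^{1/3})$ rounds of polynomially many queries
are needed. Our use of staggered thresholds is inspired by their lower bound.
There, the oracle conceals a random partition. Here, all partitions are
public, and the function is given by an explicit monotone network. Explicitly
listed hypergraphs, which correspond to the AXps of decision trees, are
different: with polynomially many edges, they admit randomized parallel time
$m^{o(1)}$~\cite{bghs14}.

Section~\ref{sec:func} uses several known ideas. The pattern ``for every hash
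function there is a hash value'' in~\eqref{eq:g} follows Marx's gap reduction
for monotone circuits~\cite{marx13}, which was recently revisited
in~\cite{glrz26}. Those results concern smallest satisfying assignments, and
do not bound the cost of finding a subset-minimal one. Incremental
fingerprints go back to Karp and Rabin~\cite{kr87}, and growing a short list
of candidates prefix by prefix is familiar from Goldreich and
Levin~\cite{gl89}. The bound on popular strings is a Johnson-type argument,
and Proposition~\ref{prop:few}(b) is the usual second-moment estimate for
universal hashing.

\section{Conclusions}\label{sec:conc}

Explanations of decision graphs are easy to recognize in parallel, and easy to
find sequentially. The paper shows that, when features may be tested
repeatedly, they are hard to find in parallel. Computing any CXp is
P-complete, and computing any AXp is not in NC unless
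$\cls{PSPACE}=\cls{EXP}$. The paper also gives a parallel algorithm for graphs
with few repeated tests. The lower bounds are worst-case statements, and the
reductions have large exponents, so they do not predict running times on
learned models.

Two questions are not settled here. The first is whether computing an AXp of a
DG is P-complete. A polynomial-size network for $g^*$, computable from $C$ in
NC, would suffice. The second is whether an AXp of an OBDD of polynomial width
can be computed in NC.

\end{document}
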